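# Joint Sparse Recovery near the "k+1" Bound: The Tradeoff between Rank and Noise Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times r$ real matrix with $k$ nonzero rows from $m$ noisy measurements per column, where $r\le k<m\le 2k$ and $n\ge 3k$. The support and the row norms are arbitrary, the row directions are random and isotropic, and the noise level is known. Without noise, $m=k+1$ is sufficient. We ask how much the noise must be amplified near this "$k+1$" bound. For every sensing matrix with columns of norm at most one and every decoder, we show that the noise gain is at least $(n/k)^{\frac{1-\epsilon}{r}\ln\frac{m}{m-k}}$, up to a factor polynomial in $m$. We then propose a polynomial-time greedy algorithm, Scaled Subspace Pursuit (SSP), for a Gaussian matrix with randomly scaled columns. SSP attains this exponent, including its constant, when $r\ln m=o(\ln n)$ and $m-k\gg\ln n\ln\ln n$. At $m=k+1$, with $k\le n^\theta$ for a fixed $\theta<1$, a gain polynomial in $n$ is possible if and only if $r=\Omega(\log k)$, and SSP then achieves it.

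## I. Introduction

Compressive sensing recovers a sparse signal from few linear measurements. When several signals share a support, there are three resources: measurements per signal, the number of signals, and the signal-to-noise ratio (SNR). This paper concerns the exchange among them when the first is close to its minimum.

### A. Multiple measurement vector problem

In the multiple measurement vector (MMV) problem one observes $Y=\Phi X_0+W$. Here $\Phi\in\mathbb R^{m\times n}$ is known, $X_0\in\mathbb R^{n\times r}$ has $k$ nonzero rows, and $W$ is noise. The case $r=1$ is the single measurement vector (SMV) problem.

### B. The $l_0$ bound and the "k+1" bound

Noiseless recovery of every such matrix of rank $r$ requires $m\ge 2k-r+1$ [2]. For almost every matrix, $m=k+1$ is enough at any rank [3, Theorem 2.16]. Kim and Chung [1] call this the "$k+1$" bound. They close their paper by asking how near a practical method can bring the numbers of measurements and of measurement vectors to the pair $(k+1,1)$.

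The answer depends on the required tolerance to noise. At $m=k+1$ the candidate supports span $\binom nk$ hyperplanes of $\mathbb R^{k+1}$, so identifiability says little about stability.

### C. Practical schemes for approaching the bound

MUSIC [4], [5] attains $m=k+1$ when $r=k$. Rank aware pursuit [2], orthogonal subspace matching pursuit (OSMP), subspace-augmented MUSIC [6], compressive MUSIC [7], and their refinements [1], [8] extend it to $r<k$. For Gaussian matrices, $m=O(k(1+\frac{\ln n}{r}))$ is known to suffice [9]. These guarantees do not determine the SNR needed as $m-k$ decreases.

### D. Comparison to other approaches

Channel capacity arguments give necessary conditions for noisy recovery; see [10] for SMV and [11] for MMV. For arbitrary matrices and $m\le 2k$, the capacity of $mr$ noisy observations forces only a gain of order $(n/k)^{k/(mr)}$. This exponent stays bounded as $m$ approaches $k$.

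On the achievability side, Wu and Verdú [12] give SMV decoders at proportional sparsity whose Lipschitz constant is exponential in $k/(m-k)$.

The closest algorithmic work is that of Fletcher, Rangan and Goyal [13]. They show that unequal powers help sequential pursuit in the SMV problem when the order of the powers is known. Power allocation plays a similar role in sparse superposition codes [14]. We take this idea from them. In our setting the row norms and their order are unknown, and the allocation must account for the dimension lost to each recovered row.

### E. Our contributions

The following statements hold in the model of Section III.

- **A converse for all matrices.** The logarithm of the noise gain is at least $\frac{1-\epsilon}{r}\ln\frac nk\ln\frac{m}{m-k}-O(\ln m)$. It is also at least $\frac{\ln n}{m-k+1}-O(1)$.
- **A matching algorithm.** For $k\le n^\theta$, SSP meets the sum of these bounds up to a constant factor and an additive $O(\ln m)$, provided that $r\ge\ln\min\{m,\ln n\}$. For smaller $r$, our guarantee loses a factor of at most $(\ln n)^{11/r}$ in the logarithm.
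- **An exact exponent.** If $r\ln m=o(\ln n)$ and $m-k\gg\ln n\ln\ln n$, the optimal gain is $n^{\frac{1+o(1)}{r}\ln\frac m{m-k}}$.
- **The rank needed at the bound.** For $m=k+1$ and $k\le n^\theta$, polynomial gain is possible exactly when $r=\Omega(\log k)$. An i.i.d. Gaussian matrix needs $r=\Omega(\min\{k,\log n\})$.

### F. Organization of this paper

Sections II–IV give the notation, the model and the measures we use. Section V describes the algorithm. Section VI states the converse, Section VII the resulting tradeoff, and Section VIII the guarantee for SSP. Section IX discusses the results. The main proofs are in the appendices.

## II. Notation

We write $[i]=\{1,\dots,i\}$ and
$$d:=m-k .$$
The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The submatrix of $A$ with columns in $J$ is $A_J$, and $A^\dagger$ is the pseudoinverse.

For the Gaussian matrix $G=[g_1,\dots,g_n]$ introduced below, $P_\Gamma^\perp$ is the projection onto the orthogonal complement of the range of $G_\Gamma$. We put $N_\Gamma:=m-|\Gamma|$.

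The letter $C$ denotes a positive number that depends only on the fixed parameters $\epsilon,\delta,\theta$. It may change from line to line.

## III. Formulation: MMV problem

Throughout the paper,
$$1\le r\le k<m\le 2k,\qquad n\ge 3k .$$
The support $\Omega$ of $X_0$ is an arbitrary set of $k$ indices. The norms of the nonzero rows are arbitrary positive numbers. Their directions are independent and uniform on the unit sphere of $\mathbb R^r$, so $X_0$ has rank $r$ almost surely. By conditioning on the norms, this includes the Gaussian model with arbitrary row variances used in [15], [16].

A *scheme* consists of a random matrix $\Phi$ and a decoder. The matrix is independent of $X_0$, and its columns have norm at most one. The decoder may be randomized. It knows $k$, $\Phi$ and the way $\Phi$ was generated, but neither $\Omega$ nor the row norms.

## IV. Some definitions of measure and their properties

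### A. Noise gain

**Definition IV.1.** Fix $\delta\in(0,1)$. A scheme has *gain at most* $\kappa$ if, for every support and every choice of row norms, with probability at least $1-\delta$ its output satisfies
$$\|\hat X-X_0\|_F\le\kappa\quad\text{for all $W$ with }\|W\|_F\le 1 .$$
The infimum of such $\kappa$ over all schemes is denoted by $\kappa^*$.

By rescaling, a known noise level $\eta$ gives error at most $\kappa\eta$. Thresholding $\hat X$ then recovers $\Omega$ if all nonzero rows have norm greater than $2\kappa\eta$.

### B. Row profile

Let $Z$ have support $\Omega$ and rows $z_j^\top$. For $t>0$ define
$$I(t):=\{j:\|z_j\|>t\},\qquad N(t):=m-|I(t)| .$$
Thus $N(t)\in[d,m]$ is the dimension left after the rows above level $t$ are projected out. The submatrix of rows of norm at most $t$ is denoted by $Z(t)$.

## V. Algorithm description

### A. Existing scheme: OSMP

OSMP [6] maintains an index set $\Gamma$. It repeatedly adds the column whose projection makes the smallest angle with the projected signal subspace. Each selection uses up one dimension. Near $m=k+1$, the late selections are therefore made in a very small space.

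### B. Proposed scheme: SSP

SSP separates the row norms so that a few remaining rows stand out at every stage.

Let $\epsilon\le 1/100$. Choose constants $C_1,\dots,C_5$ in this order, each sufficiently large in terms of $\epsilon$, $\delta$ and its predecessors. Set
$$b=(1+\epsilon)\ln n+C_1(r+\ln m),\qquad N_0=C_2\,b\Big(1+\frac{\ln b}{r}\Big),\qquad N_1=\min\{m,3N_0\},$$
$$Q=C_3m^2\sqrt b,\qquad B=C_4N_1^{8/r},\qquad w=\lceil r/4\rceil,\qquad \xi=\min\{m,\ln n\}^{1/r},$$
$$b_0=\ln\frac{nm}{\delta},\qquad \rho(N)=\sqrt{N/e}\;e^{-b_0/N},\qquad 
L=\begin{cases}(1+25\epsilon)\,b/r,& d\ge 2N_0,\\ C_5\,\xi^{11}b/r,& d<2N_0.\end{cases}$$

*1) Sensing matrix.* Let $G\in\mathbb R^{m\times n}$ have i.i.d. standard Gaussian entries. Let $u_1,\dots,u_n$ be independent and uniform on $[d/m,1]$. Define
$$\Phi=GD/M,\qquad D=\operatorname{diag}(u_1^L,\dots,u_n^L),\qquad M=\max_j\|g_j\| .$$
Random power-law scaling is also familiar from precision sampling [17].

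The decoder first multiplies its input by $M$. In the algorithm and its analysis we therefore write
$$Y=GZ+E,\qquad Z=DX_0,\qquad \|E\|_F\le M .$$

*2) Index selection in high dimension.* The first stage thresholds correlations at a decreasing level. Each comparison is perturbed by a small independent noise. This limits the dependence of the selected set on any one column, as in adaptive data analysis [18], [19].

*3) Index selection in low dimension.* The second stage is a regularized form of subspace-augmented MUSIC [6], [7]. It is applied to a sliding window of row norms.

**Algorithm 1: SSP.** If $|\Gamma|$ ever exceeds $k$, return $\hat X=0$.

1. Set $\Gamma=\emptyset$. Let $t$ be the least integer power of $1-\epsilon$ that is at least $2Q(\|Y\|_F+Q)$.
2. *(Stage 1.)* While $t\ge Q^3$ and $N_\Gamma\ge 2N_0$:
   - For each $j\notin\Gamma$, compute $s_j=\|Y^\top P_\Gamma^\perp g_j\|/N_\Gamma$ and draw $\zeta_{j,t}\sim\mathcal N(0,\epsilon^2/(2b))$.
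   - Add to $\Gamma$ all $j$ with $s_j\ge(1-2\epsilon)t$ and $s_j+\zeta_{j,t}\,t\ge t$.
   - Replace $t$ by $(1-\epsilon)t$.
3. Set $\tau=2t$. If $t<Q^3$, go to Step 5.
4. *(Stage 2.)* Repeat:
   - Set $N'=\max\{d,N_\Gamma-w\}$ if $N_\Gamma>2w$, and $N'=d$ otherwise.
   - Set $\mu=\rho(N')\tau/(5B)$ and $t=\mu/(B^2\sqrt{N'+3w})$. If $t<Q$, go to Step 5.
   - Add to $\Gamma$ all $j\notin\Gamma$ with
   $$\Delta_j:=\min_{\gamma\in\mathbb R^r}\big\{\|P_\Gamma^\perp(g_j-Y\gamma)\|^2+\mu^2\|\gamma\|^2\big\}<\rho(N')^2/2 .$$
   - Replace $\tau$ by $\tau/2$.
5. Let $\hat Z$ equal $G_\Gamma^\dagger Y$ on $\Gamma$ and zero elsewhere. Return $\hat X=D^{-1}\hat Z$.

There are at most $C\ln(n+\|Y\|_F)$ rounds, and each takes polynomially many arithmetic operations. The running time is thus polynomial in $n$ and in the logarithm of the SNR.

## VI. Ideal condition for MMV

The next two theorems hold for every sensing matrix, with no restriction on the decoder's complexity.

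**Theorem VI.1.** For all $\epsilon,\delta\in(0,1)$,
$$\ln\kappa^*\ \ge\ \frac{1-\epsilon}{r}\,\ln\frac nk\,\ln\frac{m}{m-k}\;-\;C\ln m .$$

*Proof.* See Appendix A. ∎

**Remark VI.1.** The proof examines the covariance of a column of $Y$ at every resolution. At a given resolution, some active columns can be deleted with little effect on the covariance. The information that identifies them must lie at finer resolutions. This yields a differential inequality for a log-determinant, and integrating it produces the factor $\ln\frac{m}{m-k}$.

The difficulty is that a missing direction may be shared among many columns, none of which can be deleted. We show that random row variances make this rare, whatever the matrix.

**Theorem VI.2.** For all $\delta\in(0,1)$, $\ \ln\kappa^*\ge\dfrac{\ln n}{m-k+1}-C$.

*Proof.* See Appendix B. ∎

## VII. Relationship between the ideal condition and SSP

**Theorem VII.1.** Fix $\delta,\theta\in(0,1)$ and let $k\le n^\theta$.

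(a) Put $\mathcal E=\frac1{m-k}+\frac1r\ln\frac m{m-k}$. If $r\ge\ln\min\{m,\ln n\}$, then
$$C^{-1}\mathcal E\ln n-C\ln m\ \le\ \ln\kappa^*\ \le\ C(\mathcal E\ln n+\ln m).$$

(b) Along any sequence with $r\ln m=o(\ln n)$ and $(m-k)/(\ln n\ln\ln n)\to\infty$,
$$\ln\kappa^*=(1+o(1))\,\frac{\ln n}{r}\,\ln\frac m{m-k}.$$

SSP attains the upper bound in (a). It attains (b) to within any fixed relative error.

*Proof.* For (a), average Theorems VI.1 and VI.2, and apply Theorem VIII.1(a) with $\xi\le e$. For (b), apply Theorems VI.1 and VIII.1(b). Since $\ln(m/d)\ge\ln 2$, their terms in $\ln m$ are negligible, and $\epsilon$ is arbitrary. ∎

**Corollary VII.2.** Fix $\delta,\theta\in(0,1)$. Let $m=k+1$, $k\le n^\theta$ and $n\to\infty$. Then $\kappa^*=n^{O(1)}$ if and only if $r=\Omega(\ln m)$. In that case SSP has gain $n^{O(1)}$.

*Proof.* Theorem VI.1 gives $\log_n\kappa^*\ge\frac{(1-\theta)\ln m}{2r}-C$. Conversely, $r=\Omega(\ln m)$ makes $\xi$ bounded, and Theorem VIII.1(a) applies. ∎

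## VIII. Performance guarantee

**Theorem VIII.1.** Let $\epsilon\le1/100$ and $\delta<1/11$. For every support and every choice of row norms, the following holds with probability at least $1-11\delta$. For all $W$ with $\|W\|_F\le1$, SSP returns $\Gamma\subseteq\Omega$ and $\|\hat X-X_0\|_F\le\kappa$, where:

(a) in all cases,
$$\ln\kappa\le C\Big(\frac{\ln n}{m-k}+\xi^{11}\,\frac{\ln n}{r}\ln\frac m{m-k}+\ln m\Big);$$

(b) if $m-k\ge C(r+\ln n\ln\ln n)$,
$$\ln\kappa\le\frac{(1+27\epsilon)\ln n+C\ln m}{r}\,\ln\frac m{m-k}+C\ln m .$$

*Proof.* See Appendix C. ∎

**Remark VIII.1.** Running SSP with $\delta/11$ gives the confidence required by Definition IV.1. If all nonzero rows have norm greater than $\kappa$, then $\Gamma=\Omega$.

## IX. Discussion

### A. Comparison to i.i.d. Gaussian matrices

Suppose that the columns of $G$ are not scaled. Take a uniform support, nonzero entries $\mathcal N(0,a^2)$ with $a\ge1$, and standard Gaussian noise.

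The Gaussian entropy bound and the estimate $\mathbb E\ln\det(G_\Omega^\top G_\Omega)\ge k\ln k-Ck$ show that $Y$ carries at most $\frac r2\big(d\ln(1+ka^2)+Ck\big)$ nats about $\Omega$. For $d=1$, $a=n^{O(1)}$ and $k\le n^\theta$, Fano's inequality then requires $r=\Omega(\min\{k,\ln n\})$.

For example, let $k=\lceil\ln n\rceil$. An i.i.d. Gaussian matrix needs rank proportional to $k$, as MUSIC does. The scaled matrix needs rank $O(\log k)$.

### B. Scope of the results

The guarantees hold with high probability for each support and norm profile. They are not uniform over all signals, which is impossible below the $l_0$ bound.

The signals used in Theorem VI.1 have unequal row variances with a dynamic range polynomial in $m$. We do not claim that bound for the smaller class of equal row norms.

When both $r$ and $m-k$ are small, the factor $\xi^{11}$ separates our upper and lower bounds. The constants in SSP were chosen for the proof and are large.

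## X. Conclusion

For isotropic rows with arbitrary norms, approaching the "$k+1$" bound costs a factor $\ln\frac m{m-k}$ in the noise exponent, and $r$ measurement vectors divide this cost by $r$. No sensing matrix avoids the cost. Under the conditions of Theorem VII.1, a greedy method with scaled Gaussian columns matches it. At $m=k+1$ and $k\le n^\theta$, the number of measurement vectors needed for polynomial SNR is of order $\log k$.

## Appendix A: Proof of Theorem VI.1

Given a realization of a scheme with gain $\kappa$, call a signal *good* if the error is at most $\kappa$ for all $\|W\|_F\le1$. Two good signals whose images are within distance one differ by at most $2\kappa$. Letting one row norm be uniform on $(0,1]$ therefore gives
$$\kappa\ge(1-\delta)/2. \tag{1}$$

It suffices to treat $\epsilon\le1/100$ and to prove the theorem with $15\epsilon$ in place of $\epsilon$. Put
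$$p=1-\delta,\qquad h=\ln\frac md\ge\ln2,\qquad \ell=\frac{(1-\epsilon)\ln(n/k)}{r},\qquad \Lambda=\frac{32}{\epsilon p}.$$
If $\ell\le C$, the theorem follows from (1), because $h\le\ln m$. We may thus assume that $\ell$ exceeds any required constant.

**The distribution of signals.** Fix $\Phi=[\phi_1,\dots,\phi_n]$. Let $\beta_1,\dots,\beta_n$ be independent with density
$$\pi(\beta)=\frac{m}{k\Lambda}e^{\beta/\Lambda},\qquad -\Lambda h\le\beta\le0 .$$
Let $A$ have columns $a_j=e^{\beta_j}\phi_j$, and let $\Omega$ be uniform. Define
$$\lambda_1=\tfrac12\ln(1/\epsilon),\qquad\lambda_0=\lambda_1-(1-14\epsilon)\ell h .$$
Consider $Y=A_\Omega H+e^{\lambda_0}H'$, where $H$ and $H'$ are standard Gaussian matrices with $r$ columns. We show that no estimator finds $\Omega$ with probability above $p/2$, even if it knows $A$.

For $\lambda\ge\lambda_0$ and $j\in\Omega$, define
$$K_\lambda=A_\Omega A_\Omega^\top+e^{2\lambda}I,\qquad U(\lambda)=d\ell+\tfrac12\ln\frac{\det K_\lambda}{\det K_{\lambda_0}},$$
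$$q_j(\lambda)=1-a_j^\top K_\lambda^{-1}a_j,\qquad J(\lambda)=\sum_{j\in\Omega}q_j(1-q_j).$$
The numbers $1-q_j$ are ridge leverage scores [20]. Differentiation and the Sherman–Morrison formula give
$$U'=e^{2\lambda}\operatorname{tr}K_\lambda^{-1}=d+\sum_jq_j, \tag{2}$$
$$\frac{\partial q_j}{\partial\beta_j}=-2q_j(1-q_j),\qquad \frac{\partial U}{\partial\beta_j}=q_j(\lambda_0)-q_j(\lambda)\in[-1,0]. \tag{3}$$

**Step 1: deleting columns.** We claim that for each $\lambda$ there is $T\subseteq\Omega$ such that
$$k-|T|\ge U'-d-4J,\qquad a_j^\top\big(A_TA_T^\top+e^{2\lambda}I\big)^{-1}a_j\le1\quad(j\in\Omega\setminus T). \tag{4}$$

Let $T_0=\{j\in\Omega:q_j<1/2\}$, $S=\Omega\setminus T_0$ and $\tilde K=A_{T_0}A_{T_0}^\top+e^{2\lambda}I$. Choose $F\subseteq S$ to maximize $2^{-|F|}\det(\tilde K+A_FA_F^\top)$. Put $T=T_0\cup F$ and $K=\tilde K+A_FA_F^\top$.

Adding an index to $F$ cannot increase the objective. This gives the second part of (4).

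Removing an index cannot increase it either, so $a_j^\top K^{-1}a_j\ge1/2$ for $j\in F$. Hence
$$\frac{|F|}2\le m-\operatorname{tr}(K^{-1}\tilde K)\le m-\operatorname{tr}(K_\lambda^{-1}\tilde K)=\sum_{j\in S}(1-q_j)\le2\sum_{j\in S}q_j(1-q_j).$$
Also $\sum_{j\in\Omega}q_j\le|S|+2\sum_{j\in T_0}q_j(1-q_j)$. Since $k-|T|=|S|-|F|$, the first part of (4) follows from (2).

**Step 2: crowded supports are rarely identified.** Call $(A,\Omega)$ *crowded* if, for some $\lambda\ge\lambda_0$,
$$(1-\epsilon)U'>U/\ell+4J. \tag{5}$$
Take such a $\lambda$, take $T$ from (4), and let $i=k-|T|$. Then
$$i>\epsilon U'(\lambda)+(U(\lambda)-d\ell)/\ell .$$
Consequently $i\ge1$, $U'(\lambda)<i/\epsilon$ and $U(\lambda)-d\ell<i\ell$. Since $U'\ge1$, we also have $\lambda-\lambda_0<i\ell$.

Put $\lambda'=\lambda_0+\lceil\lambda-\lambda_0\rceil$ and $K'=A_TA_T^\top+e^{2\lambda'}I$. By (2), $U'\le e^2U'(\lambda)$ on $[\lambda,\lambda']$. Therefore
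$$\tfrac12\ln\frac{\det K'}{\det K_{\lambda_0}}\le i(\ell+8/\epsilon).$$

Let $f_\Omega$ and $f_{T,\lambda'}$ be the densities of $r$ independent centered Gaussian vectors with covariances $K_{\lambda_0}$ and $K'$, respectively. Then
$$\ln\frac{f_\Omega(Y)}{f_{T,\lambda'}(Y)}=\frac r2\ln\frac{\det K'}{\det K_{\lambda_0}}+\frac12\operatorname{tr}\big(Y^\top(K'^{-1}-K_{\lambda_0}^{-1})Y\big).$$
Under $f_\Omega$, the last term is $\frac12\sum_s(\omega_s-1)\chi^2_{r,s}$. Here the $\omega_s$ are the eigenvalues of $K'^{-1}K_{\lambda_0}$, and the $\chi^2_{r,s}$ are chi-squared variables with $r$ degrees of freedom.

We have $K_{\lambda_0}\preceq K'+A_{\Omega\setminus T}A_{\Omega\setminus T}^\top$, so (4) gives $\sum_s(\omega_s-1)_+\le i$. By Markov's inequality, the last term is at most $4ri/p$ except with probability $p/8$. Outside that exception, and for large $\ell$,
$$f_\Omega(Y)\le e^{ri(\ell+8/\epsilon+4/p)}f_{T,\lambda'}(Y)\le(n/k)^{(1-\epsilon/2)i}f_{T,\lambda'}(Y).$$

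For fixed $A$ and $i$, there are $\binom n{k-i}$ choices of $T$ and at most $i\ell+2$ choices of $\lambda'$. The decision regions of an estimator are disjoint. Thus
$$\mathbb P(\hat\Omega=\Omega,\ \text{crowded})\le\frac p8+\sum_{i=1}^k(i\ell+2)\frac{\binom n{k-i}}{\binom nk}\Big(\frac nk\Big)^{(1-\epsilon/2)i}.$$
The ratio of binomial coefficients is at most $(2k/n)^i$, and $\ln(n/k)\ge\ell$. The sum is therefore at most $\sum_{i\ge1}(i\ell+2)(2e^{-\epsilon\ell/2})^i$. For large $\ell$,
$$\mathbb P(\hat\Omega=\Omega,\ \text{crowded})\le p/4. \tag{6}$$

**Step 3: $J$ is small on average.** By (3),
$$\frac{2q_j(1-q_j)}{U}\le\frac{q_j}{U^2}-\frac{\partial}{\partial\beta_j}\frac{q_j}{U}.$$
Integrate against $\pi(\beta_j)$, and integrate the last term by parts using $\pi'=\pi/\Lambda$.

The boundary term at $0$ is nonpositive. At $-\Lambda h$ we have $\pi=d/(k\Lambda)$, and by (3) the function $U$ is largest there. That boundary term is thus at most $\frac d{k\Lambda}\mathbb E_{\beta_j}[1/U]$. Summing over $j\in\Omega$ and using (2),
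$$2\,\mathbb E\frac JU\le\mathbb E\frac{U'}{U^2}+\frac1\Lambda\,\mathbb E\frac{U'}U .$$

Since $U'\le m$, we have $\ln\frac{U(\lambda_1)}{d\ell}\le\ln(1+he^h)\le2h$. Integration over $\lambda$ gives
$$\mathbb E\,4\!\int_{\lambda_0}^{\lambda_1}\frac JU\,d\lambda\le\frac2\ell+\frac{4h}\Lambda\le\frac{\epsilon hp}4 .$$
Hence $4\int_{\lambda_0}^{\lambda_1}J/U\le\epsilon h$ with probability at least $1-p/4$.

**Step 4: such supports are crowded.** Suppose that this inequality holds and that (5) fails for all $\lambda$. Dividing by $U$ and integrating yields
$$(1-\epsilon)\ln\frac{U(\lambda_1)}{d\ell}\le(1-13\epsilon)h. \tag{7}$$

At $\lambda_1$ we have $1-q_j\le\epsilon$, because $\|a_j\|\le1$. So $U'\ge(1-\epsilon)m$ and $J\le\epsilon m$ there. The failure of (5) gives $U(\lambda_1)\ge(1-6\epsilon)m\ell$.

Since $\ln(1-6\epsilon)\ge-11\epsilon h$, the left side of (7) is at least $(1-12\epsilon)h$. This is a contradiction. Together with (6), it proves $\mathbb P(\hat\Omega=\Omega)\le p/2$ for every $\Phi$.

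**Step 5: the gain.** Let $R=\sqrt{8mr/p}$, and divide $Y$ by $Re^{\lambda_0}$. The noise then has Frobenius norm at most one, except with probability $p/8$. Every nonzero signal row has norm at least
$$\frac{p\,e^{-\Lambda h-\lambda_0}}{8kR},$$
except with probability $p/8$.

If this number exceeded $2\kappa$, a scheme of gain $\kappa$ would find $\Omega$ with probability at least $3p/4$. Therefore $\ln\kappa\ge(1-14\epsilon)\ell h-C\ln m$. ∎

## Appendix B: Proof of Theorem VI.2

Let the rows in $T=[k-1]$ form a matrix $V$ with i.i.d. $\mathcal N(0,a^2)$ entries, where $a\to\infty$. Place one further row $x^\top$, of norm $3\kappa$ and uniform direction, at a uniform index $j\notin T$. Fix $x$ and the realization of the scheme.

Suppose first that $\Phi_T$ has a kernel. On each line in a fixed kernel direction, the good signals form a set of diameter at most $2\kappa$. Their probability tends to zero.

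Otherwise write $\phi_j=\Phi_Tv_j+\psi_j$, with $\psi_j$ orthogonal to the range of $\Phi_T$. The $\psi_j$ lie in a unit ball of dimension $d+1$. Cover it by at most $(1+12\kappa)^{d+1}$ balls of radius $1/(6\kappa)$.

Let $X^{(j)}$ equal $V-v_jx^\top$ on $T$ and $x^\top$ at $j$. Its image is $\Phi_TV+\psi_jx^\top$. If $\psi_j$ and $\psi_{j'}$ lie in the same ball, the two images are within distance one, while the signals differ by at least $3\kappa$. So at most one $X^{(j)}$ per ball is good.

As $a\to\infty$, the total variation distance between the laws of $V-v_jx^\top$ and $V$ tends to zero. Averaging and applying Fatou's lemma gives
$$1-\delta\le\frac{(1+12\kappa)^{d+1}}{n-k+1}.$$
By (1), $1+12\kappa\le C\kappa$, and the theorem follows. ∎

## Appendix C: Proof of Theorem VIII.1

We use the tail bounds and the two lemmas of Appendix D. Relabel the columns so that $\Omega=[k]$ and $\|z_1\|>\dots>\|z_k\|$. This labeling is independent of $G$. Put $N_p=m-p+1$ for $p\in[k]$.

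Except with probability $\delta$, the conclusions of Lemma D.1 hold. Except with a further probability $\delta$,
$$M\le Q,\qquad\|G_\Omega^\dagger\|\le Q. \tag{8}$$
For the second bound, note that $\|G_\Omega^\dagger\|_F^2$ is the sum of the inverse squared distances of each column from the span of the others. Each distance has law $\chi_{d+1}$.

By (8), the initial level of Stage 1 is at least $2\|z_1\|$.

### 1) Stage 1

Condition on $Z$, and put $\alpha=\epsilon^5/800$. Call $(t,\Gamma)$ *admissible* if $N_\Gamma\ge2N_0$ and
$$I((1+5\epsilon)t)\subseteq\Gamma\subseteq I(t/2). \tag{9}$$

Since $L\ge C_1$, inequality (15) gives
$$N(2t)-N(t/2)\le\tfrac\alpha2N(2t)\qquad\text{whenever }N(2t)\ge N_0. \tag{10}$$
For an admissible pair with $N=N_\Gamma$, it follows that $|I(t/2)\setminus I(2t)|\le\alpha N$. So $\Gamma$ agrees with $[m-N]$ outside the $2\lfloor\alpha N\rfloor$ positions nearest its end. There are at most $4^{\alpha N}$ such sets for each $N$.

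Moreover, $I(t/2)\setminus\Gamma$ is contained in
$$F_\Gamma:=\{l\in\Omega\setminus\Gamma:\ l\le m-N+\alpha N\},$$
and $|F_\Gamma|\le\alpha N$.

**Uniform estimates.** Write $P=P_\Gamma^\perp$ and $R_j=P\sum_{l\ne j}g_lz_l^\top$. The matrix $R_j$ is the same for all $j\notin\Omega$. Let $Z^{\Gamma^c}$ consist of the rows outside $\Gamma$.

Fix an admissible $\Gamma$ and $j\notin\Gamma$. Each of the following fails with probability at most $2e^{-3\alpha N}$:
$$\|R_j\|\le(1+\epsilon)\sqrt N\,\|Z^{\Gamma^c}\|,\qquad\big|\|Pg_j\|^2-N\big|\le\frac{\epsilon N}2,\qquad\sum_{l\in F_\Gamma\setminus\{j\}}(g_l^\top Pg_j)^2\le22\alpha N^2. \tag{11}$$
The first bound is the norm estimate for an $N\times r$ Gaussian matrix. In the third, the sum is $\|Pg_j\|^2$ times an independent chi-squared variable with at most $\alpha N$ degrees of freedom.

We require the first bound for all $j\notin\Gamma$, and the other two for $j\in\Omega\setminus\Gamma$. Let $\mathcal G$ be the event that they hold for all admissible sets. Then
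$$\mathbb P(\mathcal G^c)\le\sum_{N\ge2N_0}6m\,4^{\alpha N}e^{-3\alpha N}\le\delta .$$

Apply (16) at level $(1+5\epsilon)t$, where the remaining dimension lies between $N$ and $(1+\alpha)N$. By the choice of $N_0$, and since $Lr\ge(1+25\epsilon)b$,
$$\|Z^{\Gamma^c}\|^2\le(1+5\epsilon)^2(1+2\epsilon)(1+\alpha)\frac{t^2N}{2(1+25\epsilon)b}.$$
On $\mathcal G$, every admissible pair therefore satisfies
$$\|R_j\|/N\le(1-3\epsilon)\,t/\sqrt{2b}. \tag{12}$$

**An auxiliary process.** Let $\tilde s_j$ be the score $s_j$ computed from $GZ$ instead of $Y$. The auxiliary process starts from $\Gamma=\emptyset$ and runs through the levels while $N_\Gamma\ge2N_0$.

At level $t$ it considers only the indices $l\in I(t/2)\setminus\Gamma$, which we call *eligible*. It adds $l$ if
$$\tilde s_l+\zeta_{l,t}\,t\ge t\qquad\text{or}\qquad\|z_l\|>(1+3\epsilon)t .$$
Since $1+3\epsilon\le(1+5\epsilon)(1-\epsilon)$, it maintains (9) by construction. It visits at most $m$ different sets. We show that SSP follows this process.

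**Indices outside the support.** For $j\notin\Omega$, the process is independent of $g_j$, as in [21]. Except with probability $\delta$, all such $j$ and all visited sets satisfy
$$\|R_j^\top g_j\|\le\|R_j\|\big(\sqrt r+\sqrt{2b_0}\big)\le\|R_j\|\sqrt{2b}.$$
By (12), $\tilde s_j\le(1-3\epsilon)t$.

**Indices in the support.** Fix $j\in\Omega$. Modify the auxiliary process so that it never adds $j$, and stop it once $(1+5\epsilon)t<\|z_j\|$. Every round of the original process that starts with $j\notin\Gamma$ starts in the same state as a round of the modified one.

Let $\mathbb P_1$ be the law of the modified process. Let $\mathbb P_0$ be its law when the scores are computed from $GZ-g_jz_j^\top$. Let $\mathcal A_j$ be the event that some round starts in a state with
$$\|R_j^\top g_j\|>\epsilon\sqrt{2b}\,\|R_j\| .$$
Under $\mathbb P_0$, the path and the matrices $R_j$ are independent of $g_j$. Hence $\mathbb P_0(\mathcal A_j)\le me^{-\epsilon^2b/2}$.

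Now fix $G\in\mathcal G$. The path is a function of the Gaussian observations $\tilde s_l+\zeta_{l,t}t$ for eligible $l\ne j$. Their means under the two laws differ by at most $|g_l^\top Pg_j|\,\|z_j\|/N$. By (11), the sum of squared shifts divided by variances is at most
$$\frac{44\alpha b}{\epsilon^2}\sum_{\text{levels }t\ge\|z_j\|/2}\frac{\|z_j\|^2}{t^2}\le\frac{176\alpha b}{\epsilon^3}\le\frac{\epsilon^2b}4 .$$
Apply Lemma D.2, and average over $G$ using Jensen's inequality. This gives
$$\mathbb P_1(\mathcal A_j\cap\mathcal G)\le e^{\epsilon^2b/8}\,\mathbb P_0(\mathcal A_j)^{1/2}\le\sqrt m\,e^{-\epsilon^2b/8}\le\delta/m .$$

We have $N\tilde s_j=\big\|\,\|Pg_j\|^2z_j+R_j^\top g_j\big\|$. Thus, except with a further probability $\delta$, every round satisfies
$$\big|\tilde s_j-\|z_j\|\big|\le2\epsilon t\qquad(j\in\Omega\setminus\Gamma). \tag{13}$$

**Agreement with SSP.** Each index is eligible in at most $C$ rounds. Except with probability $2\delta$, all eligible pairs $(l,t)$ satisfy
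$$|\zeta_{l,t}|\le\epsilon,\qquad|\tilde s_l+\zeta_{l,t}t-t|>t/Q .$$
The second bound holds because the density of $\zeta_{l,t}$ is at most $C\sqrt b$.

For every allowed noise and every $t\ge Q^3$, we have $|s_j-\tilde s_j|\le Q^2\le t/Q<\epsilon t$. The decisions of the two procedures now agree:

- An index that is not eligible has $\tilde s_j\le(1-3\epsilon)t$, so it fails the first test of SSP.
- For an eligible index, the second test has the same outcome with $s_l$ as with $\tilde s_l$. Passing it implies passing the first test.
- By (13), an index with $\|z_l\|>(1+3\epsilon)t$ passes the second test.

By induction, SSP follows the auxiliary process, simultaneously for all allowed noises.

At Step 3, (9) gives $I(\tau)\subseteq\Gamma\subseteq I(\tau/4)$. If Stage 2 is entered, then $N_\Gamma<2N_0$. This forces $d<2N_0$, and (10) gives $N(\tau)\le N_1$.

### 2) Stage 2

Assume $d<2N_0$. We first record that
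$$N_1\le Cb\,\xi,\qquad N_1^{1/r}\le C\xi^2. \tag{14}$$
If $m\le\ln n$, these follow from $N_1\le m=\xi^r\le b$. Otherwise $b\le C(1+r)\ln n$, so $1+\frac{\ln b}r\le b^{1/r}\le C\xi$, and also $N_1\le Cb^2$.

In particular $Lr\ge N_1$. So (16) gives $\|Z(t)\|\le Bt$ whenever $N(t)\le N_1$.

Each of the following four properties fails with probability at most $\delta$ on the event of Lemma D.1.

**(S1)** For $0\le i\le k$ and $j\notin[i]$, $\ \|P_{[i]}^\perp g_j\|\ge\rho(m-i)$.

Each of these at most $nm$ inequalities fails with probability at most $e^{-b_0}$.

**(S2)** For $p\in[k]$, $\ \|P_{[p-1]}^\perp G_{\{p,\dots,k\}}\|\le\frac12B\sqrt{N_p}$.

The failure probabilities sum to at most $\sum_{N\ge1}e^{-(B/2-2)^2N/2}$.

**(S3)** If $N_p\le N_1$, then in the block of rows $\{p,\dots,p+3w-3\}\cap[k]$, each row direction is at distance at least $1/B$ from the span of the others.

That span has codimension at least $r/4$. Each of the at most $N_1^2$ inequalities therefore fails with probability at most $(4/B)^{r/4}$.

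**(S4)** If $N_p\le N_1$, at most $w$ row norms lie in $(\|z_p\|e^{-\ell_p},\|z_p\|]$, where $\ell_p=\ln(17B^3)+3b_0/N_p$.

To prove this, use the original labels and the function $\nu$ of Lemma D.1. Condition on one row norm, and let $v$ be the value of $\nu$ there. By (17), it suffices to treat $v\le CN_1$ and an interval of logarithmic length $\ln(17B^3)+Cb_0/v$.

By (18) and (14), the expected number of other norms in this interval is at most
$$\frac{C\big(N_1\ln(17B^3)+b_0\big)}L\le\frac{Cr}{C_5\xi^8}.$$
The probability that there are $w$ or more is thus at most $(C/(C_5\xi^8))^w$. The expected number of rows with $v\le CN_1$ is at most $CN_1\le(C\xi^8)^w$. A large $C_5$ proves (S4).

**Induction over the rounds.** The rest of the argument is deterministic. Let $p$ be the least index in $\Omega\setminus\Gamma$, if there is one. We claim that at the start of each round, with $t$ as computed in that round,
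$$I(\tau)\subseteq\Gamma\subseteq I(t),\qquad N_p\le N_1,\qquad N_p\le\max\{N_\Gamma,2w\}+w-1 .$$

The ratio $t/\tau$ is at most $1/5$ and is nondecreasing in $N_\Gamma$. So $t$ decreases from round to round. The claim holds initially by Stage 1 and by (S4), since $\ell_p\ge\ln4$.

Suppose that $p$ exists. There are two cases.

- If $N_\Gamma>2w$, then $N'>w$ and $N_p\le N'+2w\le3N'$. Hence $\ln(\tau/t)\le\ell_p$. By (S4), $I(t)\subseteq[p+w-1]$, and so $N(t)\ge N'$.
- If $N_\Gamma\le2w$, then $N_p\le3w-1$. Hence $k-p+1\le3w-2$, and $N(t)\ge d=N'$.

In both cases $N_p\le N'+3w$, and $I(t)\setminus\Gamma$ lies in the block of (S3).

Write $Y=\sum_{l\in I(t)}g_lz_l^\top+H$ and $P=P_\Gamma^\perp$. By (S2) and $t\ge Q$,
$$\|PH\|\le\tfrac12B^2\sqrt{N_p}\,t+Q\le\mu .$$
If $p$ does not exist, then $H=E$ and $N(t)=N'=d$, so this bound still holds.

Let $j\notin I(t)$. For every $\gamma$, the inclusion $\Gamma\subseteq I(t)$ and (S1) give
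$$\|P(g_j-Y\gamma)\|+\mu\|\gamma\|\ge\|P_{I(t)}^\perp g_j\|\ge\rho(N').$$
Thus $\Delta_j\ge\rho(N')^2/2$, and $j$ is not selected.

Let $j\notin\Gamma$ have $\|z_j\|>\tau/2$. By (S3), there is $\gamma$ with $\|\gamma\|\le2B/\tau$ such that $z_j^\top\gamma=1$ and $z_l^\top\gamma=0$ for the other $l\in I(t)\setminus\Gamma$. Then $P(g_j-Y\gamma)=-PH\gamma$, so
$$\Delta_j\le2\mu^2\|\gamma\|^2\le\tfrac8{25}\rho(N')^2 .$$
Thus $j$ is selected.

The two inclusions are therefore preserved. So is the last inequality of the claim. In the first case, the new $\Gamma$ lies in $[p+w-1]$, so at most $w-1$ selected indices follow the new $p$. In the second case, $N_p$ can only decrease. This completes the induction.

### 3) The estimation error

At Step 5 we have $\Gamma\subseteq\Omega$, and every missed row has norm at most $\tau$. If Stage 2 was skipped, then $\tau\le2Q^3$. Otherwise its stopping rule gives $\tau\le CB^3Q\sqrt m\,e^{b_0/d}$.

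By (8), $\|\hat Z-Z\|_F\le Q(kQ\tau+Q)+\sqrt k\,\tau$. Since $\|D^{-1}\|\le(m/d)^L$,
$$\ln\kappa\le L\ln\frac md+C\ln(mb)+\frac{b_0}{d}\,\mathbf 1\{d<2N_0\}.$$

For any fixed $\eta>0$, we have $\ln\ln n\le\eta\frac{\ln n}r+\ln r+\ln\frac1\eta$. This absorbs the term $\ln b$.

For part (a), use $b\le C(\ln n+r)$ and the fact that $\xi\le e$ when $r>\ln n$. For part (b), use $N_0\le C(r+\ln n\ln\ln n)$, which gives $d\ge2N_0$ and $L=(1+25\epsilon)b/r$.

The exceptional probabilities sum to at most $11\delta$. ∎

## Appendix D: Proof of lemmas

We use the following standard bounds.

- Let $S$ be a sum of independent $[0,1]$-valued variables, and fix $\eta\in(0,1)$. Each of $S\le(1+\eta)\mathbb ES+Cx$ and $S\ge(1-\eta)\mathbb ES-Cx$ holds with probability at least $1-e^{-x}$, where $C$ depends on $\eta$. Also $\mathbb P(S\ge w)\le(e\,\mathbb ES/w)^w$.
- A standard Gaussian $N\times r$ matrix has norm at most $\sqrt N+\sqrt r+x$ with probability at least $1-e^{-x^2/2}$ [22]. With the same probability, $\|R^\top g\|\le\|R\|(\sqrt r+x)$ for a fixed $R$ with $r$ columns and a standard Gaussian vector $g$.
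- Each of $\chi_N^2\le N+2\sqrt{Nx}+2x$ and $\chi_N^2\ge N-2\sqrt{Nx}$ holds with probability at least $1-e^{-x}$ [23].
- $\mathbb P(\chi_N^2\le xN)\le(ex)^{N/2}$. Likewise, the projection of a uniform unit vector of $\mathbb R^r$ onto $s$ fixed dimensions has squared norm at most $xs/r$ with probability at most $(ex)^{s/2}$ [24].

**Lemma D.1.** Let $Z=DX_0$ with $L\ge1$, and let $\nu(t)=\mathbb EN(t)$. With probability at least $1-\delta$, for all $t>0$ and $j\in\Omega$,
$$N(t)-N(t/4)\le CN(t)/L+C\ln(2N(t)), \tag{15}$$
$$\|Z(t)\|^2\le t^2\Big[(1+\epsilon)\frac{N(t)}{2Lr}+C\Big(1+\frac{\ln(2N(t))}r\Big)\Big], \tag{16}$$
$$\nu(\|z_j\|)\le CN(\|z_j\|). \tag{17}$$
The constant $C$ does not depend on $L$.

*Proof.* Let $x_j^\top$ be the rows of $X_0$. The law of $u_j$ gives
$$\nu(t)=\frac mk\sum_{j\in\Omega}\min\Big\{1,\max\Big\{\frac dm,\Big(\frac t{\|x_j\|}\Big)^{1/L}\Big\}\Big\}.$$
So $\nu$ is continuous, increases from $d$ to $m$, and satisfies
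$$\nu(t)\le(t/t')^{1/L}\nu(t')\qquad(t\ge t'). \tag{18}$$

The measure $d\nu$ is the mean counting measure of the row norms. The expected number of norms in $(te^{-y},t]$ is therefore at most $y\,\nu(t)/L$. Likewise, $S(t):=\|Z(t)\|_F^2/t^2$ satisfies
$$\mathbb ES(t)=\int_0^t(s/t)^2\,d\nu(s)\le\frac{\nu(t)}{2L}.$$

It suffices to prove (15) and (16) when $t$ is a row norm. Indeed, lowering $t$ to the nearest row norm leaves $N(t)$ and $Z(t)$ unchanged and cannot increase $N(t/4)$.

Fix $j\in\Omega$ and condition on $t=\|z_j\|$. Put $v=\nu(t)$, $x=\ln(4v^2/\delta)$ and $\eta=\epsilon/10$. Each of the following fails with probability at most $e^{-x}$:
$$N(t)\ge(1-\eta)v-Cx,\qquad N(t)-N(t/4)\le 3v/L+Cx,$$
$$S(t)\le(1+\eta)\frac v{2L}+Cx,\qquad\frac{\|Z(t)\|^2}{t^2}\le(1+\eta)\frac{S(t)}r+C\Big(1+\frac xr\Big).$$

The first three concern sums of independent bounded variables. For the fourth, condition on all the norms and fix a unit vector $\gamma$. For a uniform direction $\vartheta$, Jensen's inequality shows that $r\langle\vartheta,\gamma\rangle^2$ has moment generating function at most that of $\chi_1^2$. Chernoff's bound then gives
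$$r\|Z(t)\gamma\|^2/t^2\le(1+\eta/2)S(t)+Cy$$
with probability at least $1-e^{-y}$. A sufficiently fine net of the sphere has $e^{Cr}$ points, and a union bound over it gives the fourth inequality.

The total failure probability is at most
$$\sum_{j\in\Omega}\mathbb E\frac{\delta}{\nu(\|z_j\|)^2}=\int_d^m\frac\delta{v^2}\,dv\le\delta .$$

The first inequality implies $v\le(1+3\eta)N(t)+C$. This proves (17) and gives $x\le C\ln(2N(t))$. Substitution in the other three proves (15) and (16). ∎

The last lemma is the standard composition bound for Gaussian noise; see, for example, [19].

**Lemma D.2.** Suppose that finitely many observations are generated sequentially. Given the past, the $i$th is Gaussian with variance $\sigma_i^2$, and with mean $\mu_i^0$ under $\mathbb P_0$ and $\mu_i^1$ under $\mathbb P_1$. If $\sum_i(\mu_i^1-\mu_i^0)^2/\sigma_i^2\le\mathcal I$ on every path, then
$$\mathbb P_1(\mathcal A)\le e^{\mathcal I/2}\,\mathbb P_0(\mathcal A)^{1/2}$$
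for every event $\mathcal A$ determined by the observations.

*Proof.* Let $f=d\mathbb P_1/d\mathbb P_0$. The variable $f^2\exp\big(-\sum_i(\mu_i^1-\mu_i^0)^2/\sigma_i^2\big)$ is the likelihood ratio for the doubled shifts. It has mean one under $\mathbb P_0$, so $\mathbb E_0f^2\le e^{\mathcal I}$. The Cauchy–Schwarz inequality completes the proof. ∎

## References

[1] K. S. Kim and S.-Y. Chung, "Greedy subspace pursuit for joint sparse recovery," arXiv:1601.07087, 2016.

[2] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, 1986.

[5] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," *Proc. ICASSP*, 1996.

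[6] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[7] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398.

[8] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," arXiv:1912.12804.

[9] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, 2012.

[10] E. Price and D. P. Woodruff, "Applications of the Shannon–Hartley theorem to data streams and sparse recovery," *Proc. ISIT*, 2012.

[11] Y. Jin and B. D. Rao, "Support recovery of sparse signals in the presence of multiple measurement vectors," arXiv:1109.1895.

[12] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[13] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Process.*, 2012.

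[14] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[15] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, 2008.

[16] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, 2010.

[17] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," *Proc. FOCS*, 2011.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *Proc. STOC*, 2015.

[19] I. Mironov, "Rényi differential privacy," *Proc. CSF*, 2017.

[20] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," *Proc. NIPS*, 2015.

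[21] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[23] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[24] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.
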